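# Coordinating Markets via Pre-Announced Lotteries: Constant Regret against Optimal Bayesian Mechanisms with Finitely Many I.I.D. Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner allocates a fixed stock of indivisible resources to $T$ sequentially arriving buyers, whose private types are drawn i.i.d. from a known finite distribution. Kerimov and Qian (2026) showed that perturbed posted prices lose only a constant amount of welfare in packing and matching markets. When the goal is revenue, or money is unavailable, the appropriate hindsight benchmark is the optimal offline Bayesian mechanism. For multidimensional types, the general guarantees we know of lose order $\sqrt T$ against it.

We prove that every offline Bayesian mechanism can be run online at constant loss, provided that buyers do not observe earlier choices, earlier allocations, or the current inventory. Buyers may know their arrival times. Incentive compatibility is exact for each buyer, and inventory is never exceeded. The result covers arbitrary valuations on a finite set of bundles, any linear objective, and any polyhedral per-buyer constraints that permit no trade. The constant depends on these primitives, but not on the horizon or the initial inventory. Our mechanism, *Pre-Announced Menus* (`PAM`), publishes all lotteries and prices before the first arrival. It adapts to demand only by correlating the lottery draws.

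Two lower bounds explain this design. In a three-type market, every dominant-strategy, individually rational mechanism, even an offline one, earns $\Omega(\sqrt T)$ less revenue than `PAM`. In a two-type market, every online mechanism that gives all buyers the same menu loses $\Omega(\sqrt T)$ welfare.

## 1 Introduction

A planner who can gather all buyers before allocating anything can run an optimal auction. An airline, a cloud provider, or a public agency usually has to answer each request when it is made. It must commit resources without knowing future demand, on terms that make the current buyer willing to reveal her preferences.

For welfare, these two requirements work well together. A buyer who is charged the opportunity cost of a bundle wants what the planner wants, except at indifference. This alignment disappears when the planner seeks revenue, cannot charge money, or has priorities of her own. Incentive constraints then determine which allocations are available, and they may rule out the corrections that an online algorithm needs.

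We study this conflict with finitely many i.i.d. types, finitely many bundles, and non-replenishable inventory. We ask how much it costs to allocate online, beyond the cost that private information already imposes offline.

### 1.1 The implementability gap beyond welfare

With observable types, online allocation costs only a constant (Arlotto and Gurvich 2019, Bumpensanti and Wang 2020, Vera and Banerjee 2021). Kerimov and Qian (2026) call the additional loss caused by private types the *implementability gap*. They close it for welfare in packing and matching, using item prices and a small payment adjustment that leads nearly indifferent buyers to choose lotteries.

For other objectives, the first-best is generally unattainable even offline. We therefore measure regret against the *hindsight second-best*: the best Bayesian incentive compatible mechanism that collects all $T$ reports before acting. For welfare with unrestricted transfers, this benchmark equals the first-best. For revenue, it is the optimal multidimensional auction.

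The closest general guarantee is due to Alaei (2014). With $k$ units of each item and at most one unit of each item per buyer, his reductions retain a $1-1/\sqrt{k+3}$ fraction of the optimum, under conditions on the single-buyer problem. When supply grows in proportion to $T$, this is an additive loss of order $\sqrt T$.

### 1.2 Why posted menus fail: binding incentive constraints

Consider two goods, with inventories $T/2$ and $T$. Buyers have additive values $(0,0)$, $(1,1)$, or $(3,0)$, each with probability $1/3$. The revenue-maximizing menu has two offers:

- good 1, at price $3$;
- good 2 together with a one-half chance of good 1, at price $3/2$.

Expected demand for good 1 then equals its supply. Realized demand differs from supply by order $\sqrt T$, and an allocation algorithm would absorb the difference by adjusting the one-half chance.

Here, however, an incentive constraint pins that chance down. Lowering it reduces what the type $(1,1)$ will pay. Raising it tempts the type $(3,0)$, who must then receive a discount. Either adjustment has a first-order cost, so any sequence of adaptively posted menus with independent draws loses order $\sqrt T$.

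An offline Bayesian auction avoids this cost. It raises the chance when demand is low and lowers it when demand is high, and each buyer evaluates only the average. Doing the same online is harder. Corrections must be concentrated near the end of the horizon, and a late buyer knows that she is late. The incentive constraints must therefore hold in every period separately. This leads to our question.

> *Can an online mechanism that is exactly incentive compatible in every period achieve constant regret against the optimal offline Bayesian mechanism?*

### 1.3 Mechanism and contributions

The answer is yes when the history is hidden from buyers. *Pre-Announced Menus* (`PAM`) publishes one menu of priced lotteries for each period at the outset. A buyer who picks a lottery receives each bundle with exactly the published probability. That probability averages over earlier buyers' types and the planner's coins, so the planner can use the draws to respond to demand.

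Theorem 1 converts any admissible offline mechanism into such a schedule. The conversion preserves, up to a constant, the expected number of buyers of each type who receive each bundle, and the expected total payment of each type. It thus preserves revenue, welfare, and each type's total surplus at once. No nondegeneracy assumption is needed, and the inventories may be of different orders of magnitude.

Theorem 2 shows that two features of the result cannot be removed. Bayesian incentives cannot be strengthened to dominant strategies, which also excludes adaptive posted prices and their perturbations. Nor can the schedule be replaced by a single menu.

The main technical difficulty concerns outcomes that the offline mechanism uses rarely. The online mechanism must deliver such an outcome on a fixed timetable in expectation, while matching its random hindsight count up to constant expected error. We show that a hindsight count with a small mean can be predicted correspondingly early. This makes it possible to choose a timetable from the mean alone, and hence to give a common timetable to outcomes linked by incentive constraints.

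Our constants are not optimized, and we make no claim about running time. For welfare in packing and matching, the mechanism of Kerimov and Qian (2026) has simpler prices and remains truthful when the history is public.

### 1.4 Other related work

**Constant-regret online allocation.** In addition to the papers above, Banerjee and Freund (2020) obtain uniform loss bounds for a broad class of problems, and Li and Zhang (2026) give a first-order learning algorithm with constant regret. These policies observe request types. Vera et al. (2021) treat dynamic pricing against an offline pricing benchmark. We borrow two ideas from this literature: committing only to allocations that are likely to appear in the hindsight solution, and spreading a forecast error over the remaining periods, as in Jasin and Kumar (2012).

**Reduced forms.** Border (1991) characterizes the interim allocation rules of single-item auctions. Alaei et al. (2012) and Cai et al. (2012) develop algorithmic versions for richer environments. Our Lemma 1 starts from the observation of Cai et al. that a feasible interim rule is a mixture of virtual-welfare maximizers. These implementations collect all reports before the allocation is final.

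**Sequential mechanisms and contention resolution.** Chawla et al. (2010) approximate optimal revenue by sequential pricing. Alaei (2014) calibrates service probabilities against the ex ante distribution of the state, an idea that we use in Lemma 4. Aminian et al. (2026) give online contention resolution schemes with selectability $1-O(\sqrt{\log L/k})$ for bundles of size $L$ and capacities $k$. These multiplicative guarantees allow nonidentical buyers. Salamat et al. (2026) study sequential incentive-compatible allocation of a divisible resource without transfers.

**Bayesian and dominant-strategy incentives.** The two notions are equivalent in standard one-dimensional environments (Manelli and Vincent 2010, Gershkov et al. 2013), but they can yield different revenue with several goods (Yao 2017). Concealing the history in order to pool incentive constraints is also familiar from incentivized exploration (Kremer et al. 2014).

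**Notation.** We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $\Delta(\mathcal S)$ is the set of distributions on $\mathcal S$.

## 2 Model

Following Kerimov and Qian (2026), we count periods downward. The first buyer arrives in period $T$ and the last in period $1$.

### 2.1 Model primitives

**Resources and bundles.** The planner holds inventory $\mathbf b\in\mathbb Z_+^m$. Each bundle $S$ in a finite set $\mathcal S$ consumes $\mathbf a_S\in\mathbb Z_+^m$. The null bundle $\emptyset\in\mathcal S$ consumes nothing. Let $d\triangleq\max\{1,\max_S\|\mathbf a_S\|\}$.

**Buyers.** The types $j_T,\dots,j_1\in[n]$ are independent with a known common distribution $\mathbf p$, where every $p_j>0$. Type $j$ has valuation $v_j:\mathcal S\to[0,v_{\max}]$, with $v_j(\emptyset)=0$, extended linearly to lotteries. Utility is value minus payment.

**Information.** A buyer knows the mechanism, $T$, $\mathbf b$, her period, and her type. She observes nothing about other buyers' types or the planner's coins. In particular, she does not see the current inventory.

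### 2.2 Menus and mechanisms

A *menu* is a list $M=(\boldsymbol\sigma_j,q_j)_{j\in[n]}$ of lotteries $\boldsymbol\sigma_j\in\Delta(\mathcal S)$ and prices $q_j\in\mathbb R$. We treat menus as vectors. The *null menu* gives every type $\emptyset$ at price zero. The polytope $\mathcal M_{\rm IC}$ of truthful menus is defined by

$$v_j(\boldsymbol\sigma_j)-q_j\ \ge\ \max\{0,\ v_j(\boldsymbol\sigma_{j'})-q_{j'}\},\qquad q_j\ge0,\qquad j,j'\in[n].\tag{1}$$

A *mechanism* maps each profile of reported types to random payments and random bundles $S_T,\dots,S_1$, with $\sum_t\mathbf a_{S_t}\le\mathbf b$ surely. The *interim menu* $M_t$ of buyer $t$ lists, for each report, the distribution of $S_t$ and her expected payment when the other buyers report truthfully.

**Definition 1 (Admissible mechanism).** Let $\mathcal M$ be a bounded polytope of menus that contains the null menu. A mechanism is *$\mathcal M$-admissible* if $M_t\in\mathcal M$ for every $t$.

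For $\mathcal M=\mathcal M_{\rm IC}$, admissibility means Bayesian incentive compatibility and interim individual rationality, with nonnegative interim payments. The last restriction is harmless for revenue and welfare. Indeed, raise all payments of a buyer by her smallest interim utility. Some type then has utility zero, and that type's incentive constraints force every $q_j\ge0$.

**Definition 2 (Pre-announced menu mechanism).** A mechanism is *online* if the bundle and payment of buyer $t$ depend only on the reports in periods $T,\dots,t$ and on the planner's coins. It is a *pre-announced menu mechanism* if, in addition, her payment is a deterministic function of $t$ and her own report.

Such a mechanism can publish $M_T,\dots,M_1$ in advance. Buyer $t$ picks an entry of $M_t$, pays its price, and immediately receives a draw from its lottery. Different buyers' draws may be dependent.

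### 2.3 Optimality criterion

Let $f$ be a linear function on menus. The value of a mechanism $\pi$ is $\sum_t f(M_t^\pi)$. Let $\mathrm{OPT}(T,\mathbf b)$ be the supremum of this value over all $\mathcal M$-admissible mechanisms, including offline ones. We define

$$\mathrm{Reg}(\pi)\triangleq\mathrm{OPT}(T,\mathbf b)-\sum_{t=1}^T f(M_t^\pi).$$

*Constant regret* means a bound that depends only on $\mathbf p$, $(\mathbf a_S)$, $\mathcal M$, and $f$.

### 2.4 Examples

**Example 1 (Revenue).** Take $\mathcal M=\mathcal M_{\rm IC}$ and $f(M)=\sum_jp_jq_j$. Then $\mathrm{OPT}$ is the revenue of the optimal Bayesian combinatorial auction.

**Example 2 (Welfare).** Take $\mathcal M=\mathcal M_{\rm IC}$ and $f(M)=\sum_jp_jv_j(\boldsymbol\sigma_j)$. The VCG mechanism is admissible, so $\mathrm{OPT}$ is the expected hindsight first-best.

**Example 3 (Limited transfers and planner priorities).** Adding $q_j=0$ to (1) gives allocation without money. Adding $q_j\le\bar q$ imposes a common budget. The objective $f(M)=\sum_{j,S}p_jr_{jS}\sigma_{jS}$ may use rewards $r_{jS}$ unrelated to buyers' values. One may also require that specified groups have equal service probabilities in every period.

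## 3 Pre-Announced Menus for Online Allocation

### 3.1 Intuition from the hindsight problem

Let $\boldsymbol\Gamma(t)$ count the types arriving in periods $t,\dots,1$, and put $\boldsymbol\Gamma\triangleq\boldsymbol\Gamma(T)$. This vector lies in $\mathcal D\triangleq\{\mathbf u\in\mathbb R_+^n:\|\mathbf u\|=T\}$. For $\mathbf u\in\mathcal D$, the fractional hindsight allocations form the nonempty polytope

$$P(\mathbf b,\mathbf u)\triangleq\Big\{\mathbf z\in\mathbb R_+^{[n]\times\mathcal S}:\ \sum_S z_{jS}=u_j\ \ (j\in[n]),\quad \sum_{j,S}\mathbf a_Sz_{jS}\le\mathbf b\Big\}.$$

Let $\mathcal Z(\mathbf b)$ be the set of vectors $\mathbb E[\mathbf z(\boldsymbol\Gamma)]$, where $\mathbf z(\mathbf u)\in P(\mathbf b,\mathbf u)$ for all $\mathbf u$. The expected type–bundle counts of any mechanism belong to $\mathcal Z(\mathbf b)$, as one sees by conditioning on $\boldsymbol\Gamma$.

We first replace an arbitrary hindsight rule by a well-behaved one. Fix $L\ge1$, an integer $J$, and a finite set $\mathcal G\subset\mathbb R^n$.

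- A function $z:\mathcal D\to\mathbb R_+$ is *elementary* if it is $L$-Lipschitz and there is a list of at most $J$ affine functions, with gradients in $\mathcal G$, such that $z$ agrees at each point with some function on the list.
- A function is *regular* if it is a finite sum $\sum_l\alpha_lz_l$ of elementary functions, with $\alpha_l\ge0$ and $\sum_l\alpha_l\le1$.
- A *regular target* is a random variable $Z=z(\boldsymbol\Gamma)$ with $z$ regular.

**Lemma 1 (Regular representation).** *There are $L,J,\mathcal G$, depending only on $n$ and $(\mathbf a_S)$, such that every $\mathbf y\in\mathcal Z(\mathbf b)$ equals $\mathbb E[\mathbf z(\boldsymbol\Gamma)]$ for a selection $\mathbf z(\mathbf u)\in P(\mathbf b,\mathbf u)$ whose coordinates are regular.*

*Proof of Lemma 1.* The set $\mathcal Z(\mathbf b)$ is a finite Minkowski combination of polytopes. By convexity, it suffices to treat a vertex $\mathbf y$. The linear objectives uniquely maximized at $\mathbf y$ form a nonempty open set. The edges of the polytopes $P(\mathbf b,\mathbf u)$ have only finitely many directions, because the constraint matrix is fixed. Choose an objective in the open set that is orthogonal to none of these directions.

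This objective has a unique maximizer $\mathbf z(\mathbf u)$ on each $P(\mathbf b,\mathbf u)$. The vector $\mathbb E[\mathbf z(\boldsymbol\Gamma)]$ maximizes it over $\mathcal Z(\mathbf b)$ and hence equals $\mathbf y$. Each $\mathbf z(\mathbf u)$ is a basic solution. Every basis expresses that solution as an affine function of $\mathbf u$, with gradient determined by the matrix. This gives $J$ and $\mathcal G$.

For $L$, we use the sensitivity theorem for linear programs (Schrijver 1986, Theorem 10.5; Mangasarian and Shiau 1987, Theorem 2.4). If two linear programs with finite optima differ only in their right-hand sides, then each optimizer of one is within a constant times that difference of an optimizer of the other. The constant depends only on the constraint matrix. Since our optimizers are unique, $\mathbf z(\cdot)$ is Lipschitz. □

We fix these $L,J,\mathcal G$ from now on. Let $M^k$, $k\in\mathcal K$, list the vertices of $\mathcal M$ together with the null menu $M^0$, and call these the *basic menus*. Put

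$$V\triangleq|\mathcal K|,\qquad c^k_{jS}\triangleq p_j\sigma^k_{jS},\qquad c_*\triangleq\min\{c^k_{jS}:c^k_{jS}>0\}.$$

The interim menus of an admissible mechanism sum to $\sum_k\beta_kM^k$ for some *masses* $\beta_k\ge0$ with total $T$. Any schedule that offers a mixture of basic menus in each period respects $\mathcal M$. Our freedom lies in deciding when to use each mass.

A mass of order $T$ can be spread over the whole horizon. A smaller mass must wait until the planner knows whether its outcomes will be needed. Given a constant $K$, we spread such a mass $\beta$ according to

$$\varphi_\beta(t)\triangleq\frac{\mathbb 1\{t\le\tau_1\}}{2\tau_1}+\frac{\mathbb 1\{t\le\tau_2\}}{2\tau_2},\qquad \tau_1\triangleq\lceil\sqrt{T\beta}\rceil,\quad\tau_2\triangleq\lceil K(\beta+\sqrt T)\rceil.\tag{2}$$

The longer window, of length $\tau_1$, handles unusually large hindsight counts. The shorter one handles the remaining uncertainty.

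### 3.2 The Pre-Announced Menus mechanism

Mechanism 1 outlines the construction. Its components and constants are specified in Section 3.3.

**Mechanism 1** `PAM`

*Before the first arrival:*

1. Decompose the offline interim menus into basic menus. Move a bounded amount of mass to the null menu, freeing a bounded reserve of inventory.
2. Spread the masses over time, using (2) for the small ones, to obtain planned menus $\widehat M_t$.
3. Construct the online *base rule* of Proposition 1. It avoids the reserve and delivers the planned lotteries with bounded total error.
4. Publish $M_t=(1-\delta_t)\widehat M_t+\delta_t\overline M$. Here $\overline M$ averages the basic menus in use, and $\delta_t$ is given by (8).
5. Secretly mark a bounded number of periods, marking period $t$ with probability $\delta_t$.

*In each period $t$:*

6. The buyer picks an entry of $M_t$ and pays its price. Advance the base rule on her choice.
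7. If $t$ is unmarked, deliver the base rule's bundle. Otherwise, deliver a draw from the correcting lottery (9), using the reserve.

**Theorem 1 (Constant regret of `PAM`).** *In the model of Section 2, there is a constant $C$, depending only on $\mathbf p$, $(\mathbf a_S)$, and $\mathcal M$, with the following property. For every $T$, every $\mathbf b$, and every $\mathcal M$-admissible mechanism with interim menus $M_t^{\rm off}$, `PAM` is an $\mathcal M$-admissible pre-announced menu mechanism satisfying*

$$\Big\|\sum_{t=1}^TM_t-\sum_{t=1}^TM_t^{\rm off}\Big\|\le C.\tag{3}$$

*Consequently, for every linear objective, a pre-announced menu mechanism achieves constant regret.*

### 3.3 Analysis

Below, $C$ denotes a constant that may change between occurrences. It may depend on $\mathbf p$, $(\mathbf a_S)$, $\mathcal M$, and the parameters declared fixed in the statement at hand. It never depends on $T$, the inventory, the masses, or the target.

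Let $\mathcal F_t$ contain the types and the base rule's coins from periods $T,\dots,t+1$. A sequence is *predictable* if its period-$t$ term is $\mathcal F_t$-measurable. Define

$$\boldsymbol\xi_t\triangleq\boldsymbol\Gamma(t)-t\mathbf p,\qquad\mathbf G_t\triangleq\boldsymbol\Gamma-\boldsymbol\xi_t\in\mathcal D.$$

The forecast $\mathbf G_t$ is predictable and independent of $\boldsymbol\xi_t$. Hoeffding's maximal inequality gives

$$\mathbb P\Big(\max_{s\le t}\|\boldsymbol\xi_s\|>y\Big)\le2n\exp\big(-2y^2/(n^2t)\big).\tag{4}$$

We begin with two estimates on hindsight counts. For a function $z$, let $\operatorname{osc}(\mathbf u,r)$ be its maximum minus its minimum on the ball $\{\mathbf u'\in\mathcal D:\|\mathbf u'-\mathbf u\|\le r\}$.

**Lemma 2 (Fluctuations of a regular target).** *Let $Z=z(\boldsymbol\Gamma)$ be a regular target with mean $\mu\ge1$, and put $\nu\triangleq\mu/(\mu+\sqrt T)$.*

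*(a) For $y\ge2\mu$,*
$$\mathbb E(Z-y)^+\le\mu\exp\Big(-\frac{y-2\mu}{L\sqrt{8T}}\Big).$$

*(b) For $t\in[T]$ and $r\ge\sqrt t/2$, with $s\triangleq r\sqrt\nu$,*
$$\mathbb E\operatorname{osc}(\mathbf G_t,r)\le C(s+s^2/\mu).$$

*Proof of Lemma 2.* (a) Put $F=(Z-y)^+$, $g(y)=\mathbb EF$, and $\pi=\mathbb P(Z>y)$. Markov's inequality gives $\pi\le1/2$. Let $F^{(t)}$ be the value of $F$ after resampling $j_t$. Then $(F-F^{(t)})^+\le2L\,\mathbb 1\{Z>y\}$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) yields

$$\operatorname{Var}F\le\sum_t\mathbb E\big[((F-F^{(t)})^+)^2\big]\le4L^2T\pi.$$

By Cauchy–Schwarz, $g(y)^2\le\pi\,\mathbb EF^2$. Hence $\mathbb EF^2\le2\operatorname{Var}F$, and so $g(y)\le L\sqrt{8T}\,\pi$. Since $g'(y)=-\pi$ almost everywhere and $g(2\mu)\le\mu$, integration proves (a).

(b) We first prove the bound with $\boldsymbol\Gamma$ in place of $\mathbf G_t$, for $r\ge1$. If $\mu>\sqrt T$, then $\nu>1/2$, and the Lipschitz bound $2Lr$ suffices. Assume that $\mu\le\sqrt T$, and write $z=\sum_l\alpha_lz_l$ with each $z_l$ elementary.

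Suppose that $z_l$ is nonconstant on the ball of radius $r$ around $\boldsymbol\Gamma$. The ball is convex, so $z_l$ takes infinitely many values there. At some point of the ball, it therefore agrees with a listed function $\mathbf g^\top\mathbf u+h$ that is nonconstant on $\mathcal D$. If also $z_l(\boldsymbol\Gamma)\le x$, then

$$\mathbf g^\top\boldsymbol\Gamma+h\in[-Cr,\ x+Cr].$$

The variable $\mathbf g^\top\boldsymbol\Gamma$ is a sum of $T$ i.i.d. nondegenerate variables, and $\mathbf g$ ranges over a fixed finite set. By the Berry–Esseen theorem, the displayed event has probability at most $C(x+r)/\sqrt T$. Take a union bound over the list, and apply Markov's inequality to the event $z_l(\boldsymbol\Gamma)>x$. Summing over $l$ with weights $\alpha_l$ gives

$$\mathbb E\operatorname{osc}(\boldsymbol\Gamma,r)\le2Lr\Big(\frac\mu x+\frac{C(x+r)}{\sqrt T}\Big).$$

With $x=(\mu\sqrt T)^{1/2}$ and $\mu/\sqrt T\le2\nu$, this is at most $C(s+s^2/\mu)$.

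Finally, $\mathbb E\|\boldsymbol\xi_t\|\le\sqrt{nt}$. Thus the event $\|\boldsymbol\xi_t\|\le2\sqrt{nt}$ has probability at least $1/2$, and it is independent of $\mathbf G_t$. It follows that

$$\mathbb E\operatorname{osc}(\mathbf G_t,r)\le2\,\mathbb E\operatorname{osc}(\boldsymbol\Gamma,r+2\sqrt{nt}).$$

The radius on the right lies between $1$ and $Cr$, which proves (b). □

The next lemma turns these estimates into a running number of allocations that can safely be authorized. The shortfall in (ii) depends on $\nu t$, so a target with a small mean is authorized early.

**Lemma 3 (Safe authorizations).** *Under the assumptions of Lemma 2, there are predictable integers $0\le A_T\le\dots\le A_1$ such that, for every $t$,*

*(i) $\mathbb E(A_1-Z)^+\le C$;*

*(ii) $\mathbb EA_t\ge\mu-C-C(\nu t)^{3/5}$;*

*(iii) $A_1-A_t\le Ct$ surely, and $\mathbb P(A_1-A_t>Ct^{2/3})\le Ct^{-4}$.*

*Proof of Lemma 3.* For $l=0,1,\dots$, up to the first index with $t_l=T$, define

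$$t_l=\min\{T,\lceil2^l/\nu\rceil\},\qquad\rho_l=2^{3l/5}/\sqrt\nu,$$

$$\Lambda_l=\big\lfloor\min\{z(\mathbf u):\mathbf u\in\mathcal D,\ \|\mathbf u-\mathbf G_{t_l}\|\le\rho_l\}\big\rfloor.$$

Set $A_t=\max\{\Lambda_l:t_l\ge t\}$. This sequence is predictable and monotone.

Since $\nu t_l\le2^{l+1}$, we have $\rho_l\ge\sqrt{t_l}/2$. Also, by (4), the variable $\zeta_l\triangleq\sqrt\nu\,\|\boldsymbol\xi_{t_l}\|$ satisfies

$$\mathbb P(\zeta_l>y)\le2n\exp\big(-y^2/(n^22^l)\big).\tag{5}$$

(i) If $\|\boldsymbol\xi_{t_l}\|\le\rho_l$, then $\Lambda_l\le Z$. Otherwise, $\Lambda_l-Z\le\operatorname{osc}(\mathbf G_{t_l},\|\boldsymbol\xi_{t_l}\|)$. Condition on $\boldsymbol\xi_{t_l}$, which is independent of $\mathbf G_{t_l}$, and apply Lemma 2(b):

$$\mathbb E(\Lambda_l-Z)^+\le C\,\mathbb E\big[\zeta_l^2\,\mathbb 1\{\zeta_l>2^{3l/5}\}\big].$$

By (5), the right side is at most $C2^{6l/5}\exp(-2^{l/5}/n^2)$. Summing over $l$ proves (i).

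For the remaining claims, let $l$ be the smallest index with $t_l\ge t$. If $l\ge1$, then $2^l/\nu<2t$ and $t_l\le2t$.

(ii) We have

$$Z-\Lambda_l\le1+\operatorname{osc}\big(\mathbf G_{t_l},\max\{\rho_l,\|\boldsymbol\xi_{t_l}\|\}\big).$$

Put $s=2^{3l/5}$. Conditioning as before and using $\mathbb E\zeta_l^2\le C2^l\le Cs^2$, we obtain $\mu-\mathbb E\Lambda_l\le C(s+s^2/\mu)$. If $s\le\mu$, this is at most $Cs$. If $s>\mu$, then $\mu-\mathbb E\Lambda_l\le s$ because $\Lambda_l\ge0$. Now use $A_t\ge\Lambda_l$ and $s\le1+(2\nu t)^{3/5}$.

(iii) If $l=0$, then $A_1=A_t$. Otherwise, $\rho_l\le(2^l/\nu)^{3/5}\le(2t)^{3/5}$. For $l'<l$, we have $\Lambda_{l'}\le z(\mathbf G_{t_{l'}})$ and $\Lambda_l\ge z(\mathbf G_{t_l})-L\rho_l-1$. Therefore

$$A_1-A_t\le1+L(2t)^{3/5}+2L\max_{s\le t_l}\|\boldsymbol\xi_s\|.$$

The sure bound follows from $\|\boldsymbol\xi_s\|\le2s$, and the probability bound follows from (4). □

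We organize deliveries through *accounts*. In each period, an account names a predictable *rate* $x_t\in[0,1]$. It is then served or not, as recorded by an $\mathcal F_{t-1}$-measurable indicator $I_t$ with $\mathbb E[I_t\mid\mathcal F_t]=x_t$. Its count before period $t$ is $N_t\triangleq\sum_{s>t}I_s$, and its final count is $N_0$. The next three lemmas allow any dependence between $I_t$, the current type, and the service of other accounts.

**Lemma 4 (Delivery at a constant mean rate).** *Fix $\eta\in(0,1/8]$ and $\kappa\ge1$. Let $h\in[T]$ and $w\in(0,1]$. Suppose that predictable integers $0\le A_h\le\dots\le A_1$ satisfy, for all $t\le h$,*

*(a) $-\kappa\le wh-\mathbb EA_t\le\kappa+\kappa(wt)^{2/3}$;*

*(b) $A_1-A_t\le\kappa t$ surely, and $\mathbb P(A_1-A_t>\kappa t^{2/3})\le\kappa t^{-4}$;*

*(c) $\mathbb E[A_h\mathbb 1\{A_h>\eta h\}]\le\kappa$.*

*Then there is an account, with rate zero for $t>h$, such that*

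$$x_t\le8\eta,\qquad\mathbb Ex_t\le w,\qquad N_0\le A_1,\qquad\mathbb EN_0\ge wh-C.$$

*Proof of Lemma 4.* Choose $D\ge\max\{2,\kappa\}$ such that $\kappa+\kappa y^{2/3}\le y/2$ for all $y\ge D$. If $wh<D$, use rate zero throughout. Otherwise, put $t_0=\lceil D/w\rceil\le h$ and $a=\kappa/w\le t_0$. For $t_0\le t\le h$, define

$$r_t=\mathbb EA_t-w(h-t),\qquad\gamma_t=w/r_t,\qquad R_t=A_t-N_t.$$

Condition (a) gives $wt/2\le r_t\le wt+\kappa$. Hence $1/(t+a)\le\gamma_t\le2/t\le1$.

The account *closes* at the start of period $h$ if $A_h>\eta h$. Otherwise, it closes at the start of the first period $t\in[t_0,h)$, if any, in which $R_t>2\eta(t+a)$. While it is open and $t\ge t_0$, its rate is $x_t=\gamma_tR_t\le8\eta$. At all other times its rate is zero. The balance $R_t$ is an integer, and the rate vanishes when $R_t=0$. Thus $R_t\ge0$ throughout and $N_0\le A_1$.

*Mean rates.* Let $O_t$ indicate that the account is open in period $t$, and put $\Delta_t=A_{t-1}-A_t\ge0$. We claim that $\mathbb E[R_tO_t]\le r_t$. This holds at $t=h$. Inductively,

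$$\mathbb E[R_{t-1}O_{t-1}]\le(1-\gamma_t)\mathbb E[R_tO_t]+\mathbb E\Delta_t\le r_t-w+\mathbb E\Delta_t=r_{t-1}.$$

It follows that $\mathbb Ex_t\le\gamma_tr_t=w$.

*Probability of closing.* Put $Y_s=R_s/(s+a)$. If the account is open in period $s>t_0$, the lower bound on $\gamma_s$ gives

$$Y_{s-1}\le Y_s+\frac{x_s-I_s+\Delta_s}{s-1+a}.$$

Closing at $t<h$ requires $Y_h\le\eta$ and $Y_t>2\eta$. Hence at least one of the sums

$$\sum_{s=t+1}^h\frac{x_s-I_s}{s-1+a},\qquad\sum_{s=t+1}^h\frac{\Delta_s}{s-1}$$

must exceed $\eta/2$. By Azuma's inequality, the first does so with probability at most $\exp(-\eta^2t/16)$.

By (b), outside an event of probability $\kappa t^{-3}$, we have $A_1-A_s\le\kappa s^{2/3}$ for all $t<s\le h$. Grouping the terms into blocks $(2^lt,2^{l+1}t]$ then bounds the second sum by

$$\sum_{l\ge0}\frac{\kappa(2^{l+1}t)^{2/3}}{2^lt}\le8\kappa t^{-1/3}.$$

This is at most $\eta/2$ once $t\ge(16\kappa/\eta)^3$. Therefore the account closes at $t<h$ with probability at most $Ct^{-3}$.

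*Final count.* We split $\mathbb ER_{t_0}$ into three parts.

- Paths that are open at $t_0$ contribute at most $r_{t_0}\le D+1+\kappa$.
- On paths that close at $h$, we have $R_{t_0}\le A_h+\kappa h\le(1+\kappa/\eta)A_h$. By (c), they contribute at most $C$.
- On paths that close at $t<h$, we have $R_{t_0}\le R_{t+1}+A_1-A_{t+1}\le Ct$. They contribute at most $C\sum_tt^{-2}$.

Thus $\mathbb ER_{t_0}\le C$. Condition (a) gives $\mathbb EA_{t_0}\ge wh-C$, and $N_0\ge A_{t_0}-R_{t_0}$ completes the proof. □

We say that a group of accounts *tracks* a timetable $w(\cdot)$ and a target $Z$ with error $e$ if its total rate $x_t$ and total final count $N_0$ satisfy

$$\sum_{t=1}^T|\mathbb Ex_t-w(t)|+\mathbb E|N_0-Z|\le e.$$

**Lemma 5 (Rare targets).** *Fix $\eta\in(0,1/8]$. There is $K_0\ge1$ such that every fixed $K\ge K_0$ admits constants $\varepsilon>0$, $\beta_*$, and $C$ with the following property. If $\beta_*\le\beta\le\varepsilon T$, then $\tau_2\le\tau_1\le T$ in (2). Moreover, for every regular target $Z$ with mean $\mu\in[c_*\beta,\beta]$, there are two accounts, each with rates at most $8\eta$, that together track $\mu\varphi_\beta$ and $Z$ with error $C$.*

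*Proof of Lemma 5.* Take $\beta_*\ge\max\{4K^2,1/c_*\}$ and $\varepsilon\le\min\{1/(4K^2),\eta^2/64\}$. Then $K(\beta+\sqrt T)\le\sqrt{T\beta}\le T$, so $\tau_2\le\tau_1\le T$. Let $A_t$ be given by Lemma 3. The constants $C_1,C_2,C_3$ below do not depend on $K$.

By Lemma 3(i),

$$\mathbb E(A_{\tau_1}-y)^+\le\mathbb E(Z-y)^++C_1.\tag{6}$$

Increase $\beta_*$ so that $\mu\ge4C_1$. Let $\theta$ be the least nonnegative integer for which $X\triangleq(A_{\tau_1}-\theta)^+$ has mean at most $\mu/2$. Applying (6) and Lemma 2(a) at $y=2\mu+L\sqrt{8T}\ln4$ shows that $\theta\le C_2(\beta+\sqrt T)$. We also have

$$\mu/2-C\le\mathbb EX\le\mu/2.\tag{7}$$

For $\theta\ge1$, this follows from minimality. For $\theta=0$, note that $\nu\tau_1\le2\mu\sqrt\beta\le C\mu^{3/2}$. Lemma 3(ii) then gives $\mathbb EX\ge\mu-C-C\mu^{9/10}$, which implies (7).

*First account.* Apply Lemma 4 with $h=\tau_1$, $w=\mu/(2\tau_1)$, and all authorizations equal to $X$, which is known at the start of period $\tau_1$. Condition (a) is (7), and (b) is trivial. For (c), our choice of $\varepsilon$ gives $\eta\tau_1/2\ge4\mu$. By (6) and Lemma 2(a),

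$$\mathbb E[X\mathbb 1\{X>\eta\tau_1\}]\le2\,\mathbb E(A_{\tau_1}-\eta\tau_1/2)^+\le2\beta\exp\Big(-\frac{\eta\sqrt\beta}{4\sqrt8L}\Big)+2C_1\le C.$$

*Second account.* Apply Lemma 4 with $h=\tau_2$, $w=\mu/(2\tau_2)$, and authorizations $A_t-X\ge0$. Here

$$wh-\mathbb E(A_t-X)=(\mu-\mathbb EA_t)-(\mu/2-\mathbb EX).$$

Since $\nu\le4Kw/c_*$, condition (a) follows from (7) and Lemma 3(i)–(ii). Condition (b) is Lemma 3(iii). For (c), observe that

$$A_{\tau_2}-X\le\theta+A_1-A_{\tau_1},\qquad\tau_1^{2/3}\le2(\sqrt T\sqrt T\beta)^{1/3}\le2(\beta+\sqrt T).$$

By Lemma 3(iii), we have $A_{\tau_2}-X\le C_3(\beta+\sqrt T)$ except with probability $C\tau_1^{-4}$, and $A_{\tau_2}-X\le C\tau_1$ surely. Taking $K_0=\max\{1,C_3/\eta\}$ therefore gives (c).

The two accounts together satisfy $\mathbb Ex_t\le\mu\varphi_\beta(t)$, $N_0\le A_1$, and $\mathbb EN_0\ge\mu-C$. Hence $\sum_t|\mathbb Ex_t-\mu\varphi_\beta(t)|=\mu-\mathbb EN_0\le C$. Finally, Lemma 3(i) gives

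$$\mathbb E|N_0-Z|=2\,\mathbb E(N_0-Z)^++\mu-\mathbb EN_0\le C.\qquad\square$$

When a timetable is bounded away from zero and one, the usual martingale correction is enough.

**Lemma 6 (Frequent targets).** *Fix $\eta'\in(0,1/4]$. Let $Z$ be a regular target, and let $w(t)\in[2\eta',1-2\eta']$ satisfy $\sum_tw(t)=\mathbb EZ$. Then there is an account with $|x_t-w(t)|\le2\eta'$ that tracks $w$ and $Z$ with error $C$.*

*Proof of Lemma 6.* The martingale $Z_t=\mathbb E[Z\mid\mathcal F_t]$ has increments of size at most $2L$. Define

$$Y_t=\frac1t\Big(Z_t-N_t-\sum_{s\le t}w(s)\Big),$$

so that $Y_T=0$. Let $\tau$ be the first period in which $|Y_t|>\eta'$ or $t\le t_1\triangleq1+\lceil(2L+1)/\eta'\rceil$. Use the rate $x_t=w(t)+Y_{\max\{t,\tau\}}$, which freezes the correction from period $\tau$ onward. For $t>\tau$,

$$Y_{t-1}=Y_t+\frac{Z_{t-1}-Z_t+x_t-I_t}{t-1}.$$

The stopped process is a mean-zero martingale with increments of size at most $\eta'$. Thus $|x_t-w(t)|\le2\eta'$ and $\mathbb Ex_t=w(t)$.

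The squared increment bounds down to period $t$ sum to at most $C/t$. Azuma's maximal inequality gives $\mathbb P(\tau\ge t)\le2e^{-t/C}$ for $t>t_1$, so $\mathbb E\tau\le C$. Finally,

$$Z-N_0=(Z-Z_\tau)+\tau Y_\tau+\sum_{s\le\tau}(w(s)-I_s),$$

which has absolute value at most $(2L+2)\tau$. □

We now run all accounts on the same stream of buyers.

**Proposition 1 (The base rule).** *There are constants $\beta_*$ and $C_0$, depending only on $\mathbf p$, $(\mathbf a_S)$, and $\mathcal M$, with the following property. Let $\mathbf b'\in\mathbb Z_+^m$. Suppose that masses $\beta_k\in\{0\}\cup[\beta_*,\infty)$ sum to $T$ and that $\mathbf y\triangleq\sum_k\beta_k\mathbf c^k\in\mathcal Z(\mathbf b')$. Then there are weights $w_k(t)\ge0$ with*

$$\sum_kw_k(t)=1,\qquad\sum_tw_k(t)=\beta_k,$$

*and an online allocation rule, feasible for $\mathbf b'$, whose interim lotteries $\boldsymbol\sigma'_t$ satisfy*

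$$\sum_{t=1}^T\Big\|\boldsymbol\sigma'_t-\sum_kw_k(t)\boldsymbol\sigma^k\Big\|\le C_0.$$

*The rule gives type $j$ a bundle $S\ne\emptyset$ only if $y_{jS}>0$.*

*Proof of Proposition 1.* Set $\eta=c_*/(32V^2|\mathcal S|)$ and $K=\max\{K_0,2V\}$. Take $\varepsilon$ and $\beta_*$ from Lemma 5, decreasing $\varepsilon$ so that $\varepsilon\le1/(2V)$. Set $\eta'=\min\{\eta,c_*\varepsilon/4\}$.

*Timetables.* Call $k$ *rare* if $0<\beta_k\le\varepsilon T$, and *frequent* if $\beta_k>\varepsilon T$. An index $k^*$ of largest mass is frequent, since $\beta_{k^*}\ge T/V$. Indices with zero mass receive zero weight.

For rare $k$, let $w_k(t)=\beta_k\varphi_{\beta_k}(t)\le1/K$. These weights total at most $1/2$ in each period. Divide the remaining weight among the frequent indices in proportion to their masses. Both required sums then hold, and $w_k(t)\ge\beta_k/(2T)$ for frequent $k$.

*Targets.* Represent $\mathbf y$ by a selection $\mathbf z$ as in Lemma 1. To each triple $(k,j,S)$ with $\beta_kc^k_{jS}>0$, assign the timetable $c^k_{jS}w_k(t)$ and the regular target

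$$Z^k_{jS}=\frac{\beta_kc^k_{jS}}{y_{jS}}\,z_{jS}(\boldsymbol\Gamma).$$

This target has mean $\beta_kc^k_{jS}\in[c_*\beta_k,\beta_k]$. Almost surely, $\sum_kZ^k_{jS}=z_{jS}(\boldsymbol\Gamma)$. For each $j$, the timetables sum to $p_j$ in every period, and the targets sum to $\Gamma_j$.

For each $j$, designate one triple $(k^*,j,S_j)$ as *residual*. Its timetable is at least $c_*/(2V)$. Every other triple receives accounts, from Lemma 5 if $k$ is rare and from Lemma 6 if $k$ is frequent. The latter lemma applies because the timetable then lies in $[c_*\varepsilon/2,\ 1-c_*/(2V)]$.

The total rate of a triple exceeds its timetable by at most $16\eta$. Hence the rates of all type-$j$ accounts sum to at most

$$p_j-\frac{c_*}{2V}+16\eta V|\mathcal S|=p_j.$$

*Tentative allocations.* When type $j$ arrives, select at most one type-$j$ account, each with probability equal to its rate divided by $p_j$. Serve that account and tentatively assign its bundle. If none is selected, tentatively assign $S_j$ and count it toward the residual triple. Every account is then served with the required conditional probability.

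Each nonresidual triple has bounded tracking error. For a residual triple, the error in the mean rate and the error in the final count are the negatives of the sums of the corresponding errors of the other type-$j$ triples. It therefore also has bounded tracking error.

Consequently, the tentative interim lotteries differ from $\sum_kw_k(t)\boldsymbol\sigma^k$ by at most $C$ in total over all periods. The vector $\mathbf N$ of tentative type–bundle counts satisfies $\mathbb E\|\mathbf N-\mathbf z(\boldsymbol\Gamma)\|\le C$.

*Feasibility.* If a tentative bundle does not fit in what remains of $\mathbf b'$, deliver $\emptyset$ instead. The accounts continue as if the tentative bundle had been delivered. At each such replacement, the cumulative tentative consumption of some resource $i$ increases by at least one and ends above $b'_i$. The number of replacements is thus at most

$$\sum_i\Big(\sum_{j,S}a_{iS}N_{jS}-b'_i\Big)^+\le d\,\|\mathbf N-\mathbf z(\boldsymbol\Gamma)\|.$$

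Its expectation is bounded, so the replacements change the interim lotteries by at most $C$ in total. □

It remains to remove the error in Proposition 1, since even a small error can violate a binding incentive constraint.

*Proof of Theorem 1.* Write $\sum_tM_t^{\rm off}=\sum_k\beta_k^\circ M^k$, with $\beta_k^\circ\ge0$ summing to $T$. Then $\mathbf y^\circ\triangleq\sum_k\beta^\circ_k\mathbf c^k$ belongs to $\mathcal Z(\mathbf b)$. Define

$$B=d\lceil VC_0/c_*\rceil,\qquad H=\max\{\beta_*,B/c_*\},\qquad b'_i=(b_i-B)^+.$$

*Creating the reserve.* For $k\ne0$, set $\beta_k=\beta_k^\circ-H$ if $\beta^\circ_k\ge2H$, and $\beta_k=0$ otherwise. Give the removed mass, at most $2HV$, to the null menu. If only the null menu remains, the null mechanism satisfies (3). Otherwise, the null menu has positive mass, and every positive mass is at least $H$.

Put $\mathbf y=\sum_k\beta_k\mathbf c^k$. Suppose that $S\ne\emptyset$ and $y_{jS}>0$. Then $y_{jS}\le y^\circ_{jS}-c_*H\le y^\circ_{jS}-B$. If $S$ uses resource $i$, then $y^\circ_{jS}\le b_i$, and hence

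$$b_i>B,\qquad y_{jS}/y^\circ_{jS}\le1-B/b_i.$$

Take a selection representing $\mathbf y^\circ$. Multiply each non-null coordinate by $y_{jS}/y^\circ_{jS}$, interpreted as zero when $y_{jS}=0$, and move the difference to that type's null coordinate. The new selection has mean $\mathbf y$ and consumes at most $b_i'$ of each resource $i$. Thus $\mathbf y\in\mathcal Z(\mathbf b')$. Moreover, every resource used by a menu of positive mass has $b_i-b_i'=B$ units in reserve.

*Correcting the lotteries.* Apply Proposition 1, and put $\widehat M_t=\sum_kw_k(t)M^k$. Let $\overline M$ be the unweighted average of the basic menus with positive mass. On every coordinate where $\widehat{\boldsymbol\sigma}_t$ or $\boldsymbol\sigma_t'$ is positive, $\overline{\boldsymbol\sigma}$ is at least $c_*/V$. Define

$$\delta_t=\min\Big\{1,\ \frac V{c_*}\|\boldsymbol\sigma'_t-\widehat{\boldsymbol\sigma}_t\|\Big\},\qquad\text{so that}\quad\sum_t\delta_t\le\frac{VC_0}{c_*}.\tag{8}$$

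When $\delta_t>0$, let

$$\boldsymbol\sigma''_t=\overline{\boldsymbol\sigma}+\frac{1-\delta_t}{\delta_t}\big(\widehat{\boldsymbol\sigma}_t-\boldsymbol\sigma'_t\big).\tag{9}$$

The entries of $\boldsymbol\sigma''_t$ are nonnegative by (8), sum to one for each type, and vanish outside the support of $\overline{\boldsymbol\sigma}$. So (9) defines a lottery for each type.

We mark periods by systematic sampling (Madow 1949). Draw $U$ uniformly from $[0,1)$, independently of everything else. Mark period $t$ if the interval

$$\Big(U+\sum_{s>t}\delta_s,\ \ U+\sum_{s\ge t}\delta_s\Big]$$

contains an integer. Period $t$ is marked with probability $\delta_t$, and at most $\lceil VC_0/c_*\rceil$ periods are marked.

Run the base rule throughout, as though no period were marked. In a marked period, withhold its bundle and deliver an independent draw from (9). These draws consume at most $B$ units of each resource, and they use only resources that have a reserve. The mechanism is therefore online and feasible for every sequence of reports.

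*Admissibility and value.* The interim lotteries of buyer $t$ are exactly

$$(1-\delta_t)\boldsymbol\sigma'_t+\delta_t\boldsymbol\sigma''_t=(1-\delta_t)\widehat{\boldsymbol\sigma}_t+\delta_t\overline{\boldsymbol\sigma},$$

where the terms multiplied by $\delta_t$ are absent if $\delta_t=0$. Charge the prices of $M_t=(1-\delta_t)\widehat M_t+\delta_t\overline M$. Then $M_t$ is her interim menu, and $M_t\in\mathcal M$ by convexity. Finally,

$$\sum_tM_t-\sum_tM_t^{\rm off}=\sum_k(\beta_k-\beta_k^\circ)M^k+\sum_t\delta_t(\overline M-\widehat M_t).$$

Both terms are bounded, which proves (3). For the regret bound, apply (3) to an offline mechanism whose value is within one of $\mathrm{OPT}$. □

**Remark 1.** *The planned menu $\widehat M_t$ changes at most $2V$ times, and the perturbation weights $\delta_t$ have a bounded sum. The published schedule thus consists of a bounded number of menus, up to a perturbation of bounded total size.*

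## 4 Extensions and Final Remarks

**Strict incentives.** Theorem 1 assumes that an indifferent buyer picks her own entry. With transfers, one more perturbation removes this assumption for types that can be distinguished. Call $S$ *available* if $\mathbf a_S\le\mathbf b$.

**Corollary 1 (Strictly truthful menus).** *Let $\mathcal M=\mathcal M_{\rm IC}$, and suppose that any two types differ in their value for some available bundle. Then Theorem 1 holds with menus in which every type strictly prefers her own entry to every other entry. Each type who values some available bundle also strictly prefers her entry to leaving.*

*Proof of Corollary 1.* For each pair of types, choose an available bundle that they value differently, and consider the menu induced by offering it at the midpoint of their values. For each type who values an available bundle, also consider offering that bundle at half her value. The average $M^{\rm s}$ of these menus belongs to $\mathcal M_{\rm IC}$ and has both strictness properties.

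With probability $1/T$, secretly replace `PAM` by the mechanism that serves $M^{\rm s}$ in one uniformly random period and the null menu in all others. Charge the resulting interim prices. Every interim menu now puts positive weight on $M^{\rm s}$, and the sum of the menus changes by at most a constant. □

**The roles of hidden history and timing.** A mechanism is *dominant-strategy* if truthful reporting maximizes a buyer's expected utility, over the planner's coins, for every profile of other reports. This class contains all adaptively posted menus with independent draws, including those of Kerimov and Qian (2026). It also contains every online mechanism that remains truthful when earlier reports are disclosed.

**Theorem 2 (Two $\sqrt T$ barriers).** *There is $c>0$ such that the following hold for all sufficiently large even $T$.*

*(a) In the market of Section 1.2, optimal Bayesian revenue is at least $3T/2-o(1)$, so `PAM` earns at least $3T/2-O(1)$. Every dominant-strategy, interim individually rational mechanism, online or offline, earns at most $3T/2-c\sqrt T$.*

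*(b) Consider $T/2$ units of one good and unit-demand buyers with equally likely values $2$ and $1$. Every online mechanism whose interim lotteries are the same in all periods loses at least $c\sqrt T$ welfare against the hindsight first-best.*

*Proof of Theorem 2.* (a) Label the types $(0,0)$, $(1,1)$, and $(3,0)$ by $0$, $1$, and $2$. Offline, give good 2 to every type-1 buyer. Allocate good 1 first to type-2 buyers and then to type-1 buyers, rationing uniformly within a type.

The event $\Gamma_2\le T/2\le\Gamma_1+\Gamma_2$ fails with exponentially small probability. The interim probabilities $x_1$ and $x_2$ of receiving good 1 are therefore exponentially close to $1/2$ and $1$. For large $T$, the prices

$$q_0=0,\qquad q_1=1+x_1,\qquad q_2=3x_2-(2x_1-1)^+$$

satisfy (1) and earn $3T/2-o(1)$.

Now take a dominant-strategy mechanism. Fix a buyer and the other reports. Let $x_j$ be her probability of receiving good 1, and $q_j$ her expected payment, when she reports $j$. The constraints that type 1 not imitate type 0, and that type 2 imitate neither type, imply

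$$q_1-q_0\le1+x_1-x_0,\qquad q_2-q_0\le3x_2+\min\{0,\,1-2x_1\}.$$

Adding these inequalities gives

$$q_0+q_1+q_2\le3q_0+\tfrac92-x_0-|x_1-\tfrac12|-3(1-x_2).$$

Interim individual rationality makes the average of $q_0$ over the other reports nonpositive. Let $(x_0^*,x_1^*,x_2^*)=(0,\frac12,1)$, and let $X_t$ be the probability that buyer $t$ receives good 1 given all types. Since $\sum_tX_t\le T/2$, revenue is at most

$$\frac{3T}2-\sum_t\mathbb E|X_t-x^*_{j_t}|\ \le\ \frac{3T}2-\mathbb E\Big(\sum_tx^*_{j_t}-\frac T2\Big)^+.$$

The variables $x^*_{j_t}$ are i.i.d. with mean $1/2$ and variance $1/6$. By the central limit theorem, the last expectation is at least $c\sqrt T$.

(b) Let $\Gamma_{\rm H}$ count the high types, and put $\Lambda=(T/2-\Gamma_{\rm H})^+$. The first-best welfare is $T-\Lambda$. If a mechanism serves $N$ low types, its welfare is at most $T-N$, and also at most $T-2\Lambda+N$. Its expected loss $\rho$ therefore satisfies $\rho\ge\mathbb E|N-\Lambda|$.

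Let $N'$ count the low types served in the first half of the horizon. Equal interim lotteries give $\mathbb EN'=\mathbb EN/2\ge c_1\sqrt T-\rho/2$ for an absolute constant $c_1>0$.

Let $E$ be the event that the first half contains at least $T/4-a\sqrt T$ high types. By Cauchy–Schwarz and Chebyshev's inequality, a large constant $a$ ensures that $\mathbb E[\Lambda\mathbb 1_{E^c}]\le c_1\sqrt T/2$. Since $N'\le\Lambda+|N-\Lambda|$, it follows that

$$\mathbb E[N'\mathbb 1_E]\ge c_1\sqrt T/2-3\rho/2.$$

With probability at least some $c_2>0$, the second half contains at least $T/4+a\sqrt T$ high types. This event is independent of $N'\mathbb 1_E$, because the mechanism is online. Together with $E$, it forces $\Lambda=0$. Hence $\rho\ge c_2(c_1\sqrt T/2-3\rho/2)$, which proves (b). □

**Future work.** Our constant depends on the number and the smallest positive entries of the vertices of $\mathcal M$. We do not know whether a polynomial bound in the numbers of types and bundles is possible for revenue. A second question is to characterize the objectives for which dominant-strategy mechanisms attain constant regret: welfare in packing markets is one, while Theorem 2 shows that multidimensional revenue is not. Finally, continuous type distributions lead to constraint sets that are not polyhedral, and the optimal rate against the Bayesian benchmark in that setting is not settled by our argument.
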